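\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\fish}{\mathcal{I}}
\newcommand{\free}{\mathcal{F}}
\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\KL}{\mathsf{KL}}

\title{An $H$-theorem for denoising autoencoders:\\ on the line, every layer decreases entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian denoising autoencoder (DAE) is a transport map, and its continuum version, introduced by Sonoda and Murata, decreases the Shannon entropy of the data distribution. This is a statement about infinitesimal noise and analytic data. We ask whether it holds for an actual DAE, trained with finite noise on arbitrary data. On the line, we prove that it does: at every noise level the entropy drops by at least a universal multiple of a Fisher information. Hence compositions of any depth obey a Wasserstein dissipation inequality. We also show that the Shannon entropy is essentially the only integral functional of the density that these maps always decrease. In every dimension, we prove the decrease for an explicit range of small noise on smooth data, and on logarithmic average over the noise level for all data of finite entropy. Some such restriction is necessary: in high dimension, the entropy change can approximate any continuous function on a compact interval of noise levels.
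\end{abstract}

\section{Introduction}

A denoising autoencoder (DAE) is trained to recover a sample from a corrupted copy \citep{Vincent2008}. Let $\mu_0$ be the data distribution on $\RR^m$, and let the corruption be additive with the density $W_t$ of $\mathcal N(0,tI)$. The minimizer of the squared loss is then
\begin{align}
\Phi_t(x)=x+t\nabla\log[W_t*\mu_0](x) \label{eq:dae}
\end{align}
\citep{Alain2014,Sonoda2017}. \citet{Sonoda2017,Sonoda2019} read \eqref{eq:dae} as a transport map that acts on the \emph{clean} data, and train each layer on the output of the previous one. Their continuum model of this procedure, the continuous DAE, moves the data by the backward heat equation. This is a Wasserstein gradient flow that decreases the Shannon entropy $\ent$.

Their first figure shows the same effect for a single DAE with finite $t$, for normal data on the line. The gradient flow does not explain this case. It agrees with \eqref{eq:dae} only to first order at $t=0$, and it exists only for data that are themselves Gaussian convolutions. Moreover, $\Phi_t$ is not a contraction: between two modes it can stretch the line by an arbitrarily large factor. It is therefore natural to ask whether the figure is typical. \emph{Does a DAE with finite noise decrease the entropy of whatever data it was trained on?}

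Our main result is that on the line it does, with
\begin{align}
\ent[\Phi_{t\sharp}\mu_0]\le\ent[\mu_0]-\frac{t}{600}\,\fish[W_{t/2}*\mu_0]\qquad\text{for every }t>0, \label{eq:main}
\end{align}
where $\fish$ is the Fisher information. No smoothness or shape condition is imposed on $\mu_0$. We call \eqref{eq:main} an $H$-theorem. Its proof compares two couplings of the data with a point corrupted by half of the noise. Numerical constants matter in this comparison, as they must, because the statement fails in sufficiently high dimension.

In Section~\ref{sec:change}, we derive a pointwise bound on the Jacobian of $\Phi_t$. In Section~\ref{sec:line}, we prove \eqref{eq:main}, apply it to deep DAEs, and show that it singles out the Shannon entropy. In Section~\ref{sec:high}, we examine what remains true in higher dimensions.

\subsection{A minimum introduction to entropy and Fisher information}

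Throughout, a \emph{data distribution} is a probability density with finite second moment. We write
\[
\ent[\mu]=-\int\mu\log\mu\in[-\infty,\infty),\qquad \fish[\mu]=\int|\nabla\log\mu|^2\mu,
\]
$\KL$ for relative entropy, and $d_W$ for the $L^2$-Wasserstein distance. For $t>0$ we have $0<\fish[W_t*\mu]<\infty$. Along the backward heat equation $\partial_t\mu_t=-\triangle\mu_t$, de Bruijn's identity reads $\frac{\dd}{\dd t}\ent[\mu_t]=-\fish[\mu_t]$. Inequality \eqref{eq:main} is a finite-step counterpart of this identity.

\subsection{Related works}

The closest result that we know is due to \citet[Lemmas~1 and~2]{Atalik2021}. They compute the entropy of the posterior mean of a \emph{corrupted} input, and their bounds give $\ent[\Phi_{t\sharp}(W_t*\mu_0)]\le\ent[W_t*\mu_0]$. There the Jacobian is averaged over $W_t*\mu_0$, so its mean is the normalized Bayes risk, which is at most one. We use the same change of variables, but our average is over $\mu_0$, and the optimality of the Bayes estimator gives no such bound.

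Iterating \eqref{eq:dae} on clean data is the Gaussian blurring mean shift \citep{Fukunaga1975,Cheng1995}. Its known monotone energy is a pairwise kernel sum \citep{Yamasaki2024}, equivalent to the quadratic Renyi entropy of a kernel density estimate \citep{Rao2009}. That quantity depends on the noise level, so it does not compare layers with different noise. \citet{Awate2006} connect mean shift with gradient descent on an estimated Shannon entropy, and \citet{Xiang2016} prove concentration near modes for small steps and smooth densities. The backward heat equation also appears for self-attention \citep{Bruno2025}. To our knowledge, the sign of $\ent[\Phi_{t\sharp}\mu_0]-\ent[\mu_0]$ for general data on the line has not been determined before.

Several of our tools are standard: Hermite expansions, the triangular discrimination \citep{Topsoe2000}, Schur's test, and an integration by parts familiar from entropy methods for higher-order equations \citep{Jungel2006}. Lemma~\ref{lem:schur} is related to the integrated kernel estimate of \citet[Lemma~3.1]{Ganguly2026}, which is proved by a covering argument. We need explicit constants and argue differently.

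\section{Entropy change of a DAE}\label{sec:change}

We express the entropy change through the Jacobian of $\Phi_t$, and bound the Jacobian by a Gaussian average.

\subsection{Change of variables}

The Jacobian matrix
\[
C_t(x):=\nabla\Phi_t(x)=I+t\nabla^2\log[W_t*\mu_0](x)
\]
is $1/t$ times the covariance of the posterior, whose density is proportional to $y\mapsto W_t(x-y)\mu_0(y)$. It is positive definite, so $\Phi_t$ is a diffeomorphism onto its image, and
\begin{align}
\ent[\Phi_{t\sharp}\mu_0]=\ent[\mu_0]+J_t,\qquad J_t:=\int\log\det C_t(x)\,\mu_0(x)\dd x. \label{eq:J}
\end{align}
Because $W_t$ is radially decreasing, the posterior mean of $|y-x|^2$ is at most $\int|y-x|^2\mu_0(y)\dd y$. This bounds both $t\,\tr C_t(x)$ and $|\Phi_t(x)-x|^2$. Hence $J_t\in[-\infty,\infty)$ is well defined, and $\Phi_{t\sharp}\mu_0$ is again a data distribution. We call $J_t$ the \emph{entropy change}.

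\subsection{Example: one mode and two modes}

For $\mu_0=\mathcal N(0,\sigma^2)$, we have
\[
J_t=-\log(1+t/\sigma^2),\qquad t\,\fish[W_{t/2}*\mu_0]=\frac{t}{\sigma^2+t/2}.
\]
Letting $t\to0$ shows that the constant $1/600$ in \eqref{eq:main} cannot be raised above $1$. More generally, log-concave data give $C_t\preceq I$, and hence $J_t\le0$. On the other hand, if $\mu_0$ is close to $(\delta_{-d}+\delta_d)/2$, then $C_t(0)$ is close to $d^2/t$. Thus the integrand of $J_t$ has no sign in general.

\subsection{A pointwise bound at half the noise}

The dilation $x\mapsto x/\sqrt t$ reduces the noise variance to $1$ and preserves both $J_t$ and $t\,\fish[W_{t/2}*\mu_0]$. So let $t=1$, and put
\[
p=W_1*\mu_0,\qquad q=W_{1/2}*\mu_0,\qquad s=\nabla\log q,\qquad C=C_1 .
\]
Let $X\sim\mu_0$ and $N\sim\mathcal N(0,I)$ be independent. Then $Z=X+N/\sqrt2$ has density $q$. Define
\[
\xi=2(X-Z),\qquad \rho=\frac{q(Z)}{p(X)},\qquad F=s(Z)\cdot\Big(\xi-\frac{s(Z)}2\Big).
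\]
Since $\EE[\rho\mid X]=1$, the weight $\rho$ defines a second joint law of $(X,Z)$ with the same marginal $\mu_0$. Differentiating $q$ under the integral gives
\begin{align}
\EE[\xi\mid Z]=s(Z),\qquad \cov[\xi\mid Z]=2I+\nabla s(Z). \label{eq:tweedie}
\end{align}
In particular, $s(Z)$ and $\nabla s(Z)$ have moments of all orders, and
\begin{align}
\EE F=\frac12\fish[q],\qquad
\EE F^2=\int\Big(2|s|^2+s\cdot(\nabla s)s+\frac{|s|^4}4\Big)q. \label{eq:F2}
\end{align}
The field $q|s|^2s$ and its divergence are integrable, so the divergence integrates to zero:
\begin{align}
\int\big(|s|^4+|s|^2\,\nabla\cdot s+2\,s\cdot(\nabla s)s\big)q=0. \label{eq:ibp}
\end{align}

\begin{lem}\label{lem:point}
In every dimension and at every $x$,
\[
\log\det C(x)\le\EE\Big[-F+\frac{1+\rho}{16}F^2\;\Big|\;X=x\Big].
\]
Consequently,
\begin{align}
J_1\le\frac1{16}\Big(\EE[(1+\rho)F^2]-8\,\fish[q]\Big). \label{eq:criterion}
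\end{align}
\end{lem}

See Appendix~\ref{app:point} for the proof. To prove that entropy decreases, it now suffices to bound $\EE[(1+\rho)F^2]/\fish[q]$ by a constant below $8$.

\section{Gaussian DAEs on the line}\label{sec:line}

In this section $m=1$. We prove the $H$-theorem for one layer, pass to compositions, and then consider other entropies.

\subsection{The $H$-theorem}

The weight $\rho$ is controlled by the following estimate, which is uniform in the data.

\begin{lem}\label{lem:schur}
For $z\in\RR$, let $\lambda_z(\dd x)=W_{1/2}(x-z)\,\mu_0(x)\dd x/p(x)$. Then $\lambda_z(\RR)\le\sqrt2$, and for every $c\in\RR$,
\[
\int\big(2(x-z)-c\big)^2\lambda_z(\dd x)\le\frac{c^2+\sqrt{c^4+16c^2+32}}{\sqrt2}\le4.07+1.6\,c^2 .
\]
\end{lem}

See Appendix~\ref{app:schur} for the proof.

\begin{thm}[$H$-theorem]\label{thm:main}
For every data distribution $\mu_0$ on $\RR$ and every $t>0$,
\[
J_t\le-\frac{t}{600}\,\fish[W_{t/2}*\mu_0]<0 .
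\]
\end{thm}

\begin{proof}
Let $t=1$ and $a=2+s'$. By \eqref{eq:tweedie}, $a\ge0$. Equations \eqref{eq:F2} and \eqref{eq:ibp} become
\[
\EE F^2=\int s^2\Big(a+\frac{s^2}4\Big)q,\qquad \int s^2(3a+s^2)\,q=6\,\fish[q].
\]
Lemma~\ref{lem:schur} with $c=s(z)/2$ gives
\[
\EE[\rho F^2]=\int q(z)s(z)^2\int\Big(2(x-z)-\frac{s(z)}2\Big)^2\lambda_z(\dd x)\,\dd z\le\int s^2(4.07+0.4\,s^2)\,q .
\]
Since $a+0.65\,s^2\le0.65\,(3a+s^2)$, we obtain
\[
\EE[(1+\rho)F^2]\le(0.65\cdot6+4.07)\,\fish[q]=7.97\,\fish[q].
\]
The claim follows from \eqref{eq:criterion}, because $0.03/16>1/600$.
\end{proof}

Both sides of the inequality are additive over independent coordinates. The theorem therefore also holds on $\RR^m$ for data that have independent coordinates in some orthonormal basis.

\subsection{Composition of Gaussian DAEs}

Let $\tau_0,\dots,\tau_L>0$ be arbitrary. Let $\mu_{\ell+1}$ be the pushforward of $\mu_\ell$ by the DAE trained on $\mu_\ell$ with noise variance $\tau_\ell$, and write $t=\tau_0+\dots+\tau_L$.

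\begin{cor}\label{cor:deep}
For every data distribution $\mu_0$ on $\RR$ and every $\ell\le L$,
\[
\ent[\mu_{\ell+1}]+\frac{d_W(\mu_\ell,\mu_{\ell+1})^2}{850\,\tau_\ell}\le\ent[\mu_\ell],
\qquad\text{and}\qquad
\ent[\mu_{L+1}]+\frac{d_W(\mu_0,\mu_{L+1})^2}{850\,t}\le\ent[\mu_0].
\]
\end{cor}

\begin{proof}
Consider one layer with unit noise. Its displacement is $p'(x)/p(x)=\EE[\rho\,s(Z)\mid X=x]$. By Jensen's inequality and Lemma~\ref{lem:schur},
\[
d_W(\mu_0,\mu_1)^2\le\EE[\rho\,s(Z)^2]=\int q(z)s(z)^2\lambda_z(\RR)\,\dd z\le\sqrt2\,\fish[q].
\]
Theorem~\ref{thm:main}, the bound $600\sqrt2<850$, and scaling give the first inequality. The second follows by summation, the triangle inequality, and the Cauchy--Schwarz inequality.
\end{proof}

Up to the constant, this is the basic estimate of a minimizing movement scheme for a Wasserstein gradient flow \citep{JKO1998}. Here it holds at every depth and for every noise schedule, including data for which the continuous DAE does not exist.

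\subsection{Example: Renyi entropy and other functionals}

\citet{Sonoda2017} also consider the Renyi functional $\int(\mu^\alpha-\mu)/(\alpha-1)$. Like every convex functional of the form $\int U(\mu)$, it is monotone along the backward heat equation. With finite noise, only the Shannon entropy retains this property.

\begin{thm}\label{thm:unique}
Let $U:[0,\infty)\to\RR$ be $C^1$ on $(0,\infty)$ with $U(0)=0$, and let $\free[\mu]=\int U(\mu(x))\dd x$. The inequality $\free[\Phi_{t\sharp}\mu_0]\le\free[\mu_0]$ holds for all $t>0$ and all step-function densities $\mu_0$ on $\RR$ if and only if $\free=c\,\ent+c'$ with constants $c\ge0$ and $c'\in\RR$.
\end{thm}

See Appendix~\ref{app:unique} for the proof. In particular, for each positive $\alpha\ne1$, a Gaussian DAE on the line can move the Renyi functional in either direction.

\section{Higher dimensions}\label{sec:high}

We give two forms of the $H$-theorem that hold on every $\RR^m$, and then show why some restriction is needed.

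\subsection{Small noise}

If $\mu_0=W_{2T}*\nu$ for a probability measure $\nu$, the continuous DAE runs on $[0,T)$ with pushforward $W_{2(T-t)}*\nu$. For such data, the entropy decreases on an interval of noise levels that does not depend on $\nu$.

\begin{thm}\label{thm:small}
Let $\mu_0=W_{2T}*\nu$ be a data distribution on $\RR^m$. If $0<t\le2T/m$, then
\[
J_t\le-\frac t{16}\,\fish[W_{t/2}*\mu_0].
\]
\end{thm}

\begin{proof}
After scaling, $t=1$ and $\mu_0=W_S*\nu$ with $S\ge m$. The covariance formula for $q=W_{S+1/2}*\nu$ gives $\nabla s\succeq-I/S$. Writing $h=s\cdot(\nabla s)s$, we deduce $h\ge-|s|^2/S$ and $|s|^2\nabla\cdot s\ge h-(m-1)|s|^2/S$. Hence \eqref{eq:ibp} yields
\[
\int(|s|^4+3h)\,q\le\frac{m-1}{S}\fish[q]\le\fish[q],\qquad
\int|s|^4q\le\frac{m+2}{S}\fish[q]\le3\,\fish[q].
\]
By \eqref{eq:F2}, $\EE F^2\le\frac73\fish[q]$. Next, $W_S\le(1+1/S)^{m/2}W_{S+1}$ implies $\mu_0/p\le\sqrt e$. Integrating first in $x$, we obtain
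\[
\EE[\rho F^2]\le\sqrt e\int\Big(2|s|^2+\frac{|s|^4}4\Big)q\le\frac{11\sqrt e}4\,\fish[q].
\]
Since $7/3+11\sqrt e/4<7$, the claim follows from \eqref{eq:criterion}.
\end{proof}

\subsection{Average over the noise level}

\begin{thm}\label{thm:avg}
For every data distribution $\mu_0$ on $\RR^m$ with finite entropy and every $T>0$,
\[
\limsup_{\varepsilon\to0}\int_\varepsilon^TJ_t\,\frac{\dd t}t\le-2\,\KL(\mu_0\,\|\,W_T*\mu_0)<0 .
\]
\end{thm}

\begin{proof}
Put $p_t=W_t*\mu_0$ and $K(t)=\KL(\mu_0\|p_t)=-\ent[\mu_0]-\int\mu_0\log p_t$. This is finite, because $|\log p_t|$ grows at most quadratically. We have
\[
\log\det C_t\le\tr(C_t-I)=t\triangle\log p_t\le t\,\triangle p_t/p_t=2t\,\partial_t\log p_t .
\]
As $\partial_t\log p_t\ge-m/(2t)$, Tonelli's theorem gives $\int_\varepsilon^TJ_t\,\dd t/t\le2K(\varepsilon)-2K(T)$. Jensen's inequality gives $\log p_\varepsilon\ge W_{\varepsilon/2}*\log p_{\varepsilon/2}$, so
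\[
0\le K(\varepsilon)\le\ent[p_{\varepsilon/2}]-\ent[\mu_0].
\]
Entropy is upper semicontinuous under weak convergence with converging second moments. Hence $K(\varepsilon)\to0$. Finally, $K(T)>0$ because $p_T\ne\mu_0$.
\end{proof}

\subsection{Prescribed entropy curves}

If the dimension is free, the entropy change obeys no constraint on a compact interval of noise levels, even for very smooth data.

\begin{thm}\label{thm:curve}
Let $0<t_0<t_1$, let $f:[t_0,t_1]\to\RR$ be continuous, and let $\varepsilon,T>0$. There exist a dimension $m$ and a data distribution $\mu_0=W_{2T}*\nu$ on $\RR^m$ such that
\[
|J_t-f(t)|<\varepsilon\qquad\text{for all }t\in[t_0,t_1].
\]
\end{thm}

See Appendix~\ref{app:curve} for the proof. Thus Theorem~\ref{thm:main} does not extend to all dimensions, the range in Theorem~\ref{thm:small} must depend on $m$, and the integral in Theorem~\ref{thm:avg} must start at zero. In the construction, almost all of the data lie in a component that the noise makes nearly uniform. The posterior at those points is governed by a second component of tiny mass, which we design freely.

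\section{Discussion}

We asked whether the decrease of entropy, known for the continuous DAE, belongs to the DAE itself. On the line it does, for all data and all noise levels. The gradient flow description then has an exact consequence at finite depth (Corollary~\ref{cor:deep}), and finite noise selects the Shannon entropy among the many functionals that are monotone in the continuum (Theorem~\ref{thm:unique}).

Lemma~\ref{lem:point} is free of dimension. The dimension enters through the factor $\sqrt2$ in Lemma~\ref{lem:schur}, which becomes $2^{m/2}$, and through the term $\nabla\cdot s$ in \eqref{eq:ibp}. Our constants do not suffice for $m=2$, and we do not know the largest dimension in which every Gaussian DAE decreases entropy. We have also not determined the best constant in Theorem~\ref{thm:main}, which lies between $1/600$ and $1$, or the best dependence on $m$ in Theorem~\ref{thm:small}.

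\appendix

\section{Proof of Lemma~\ref{lem:point}}\label{app:point}

Fix $X=x$. All expectations below are over $N$. They are finite, because $q$ is bounded and the score $s$ of a Gaussian convolution grows at most linearly. Regard $\rho=q(x+N/\sqrt2)/p(x)$ as a function of $N$. Gaussian integration by parts gives
\[
\EE\rho=1,\qquad \beta:=\EE[N\rho]=\frac{\nabla p}{\sqrt2\,p},\qquad
\EE[(NN^\top-I)\rho]=\frac{\nabla^2p}{2p},\qquad \frac{\triangle p}p=-\EE[\rho\,s\cdot\xi].
\]
Thus, under the weight $\rho$, the vector $N$ has mean $\beta$ and covariance $(I+C)/2$. With $\Psi=\tr C-m-\log\det C\ge0$, we have
\begin{align}
\log\det C=\triangle\log p-\Psi=-\EE[\rho\,s\cdot\xi]-2|\beta|^2-\Psi. \label{eq:A1}
\end{align}
We claim that the triangular discrimination satisfies
\begin{align}
D:=\EE\frac{(1-\rho)^2}{1+\rho}\le\frac18\EE[\rho|s|^2]+\frac{|\beta|^2}2+\frac\Psi4 . \label{eq:A2}
\end{align}
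Together, \eqref{eq:A1} and \eqref{eq:A2} give $\log\det C\le-\EE[\rho F]-4D$. The lemma then follows from
\[
(1-\rho)F\le4\,\frac{(1-\rho)^2}{1+\rho}+\frac{1+\rho}{16}F^2 .
\]

It remains to prove \eqref{eq:A2}. Put $\phi=\sqrt\rho$ and $\phi_0=\EE\phi$, and rotate the coordinates so that $\EE[N\phi]=\phi_1e_1$. In the Hermite expansion of $\phi$, the part of degree $j$ contributes $j$ times its squared norm to $\EE|\nabla_N\phi|^2$. Therefore
\begin{align}
\phi_0^2+\phi_1^2\le1,\qquad 2(1-\phi_0^2)-\phi_1^2\le\EE|\nabla_N\phi|^2=\frac18\EE[\rho|s|^2]. \label{eq:A3}
\end{align}
Write $c=C_{11}$. For the inner product $\langle g,h\rangle=\EE[(1+\rho)gh]$, the functions $1$ and $N_1-\beta_1/2$ are orthogonal. Their squared norms are $2$ and
\[
M=2+\frac{c-1}2+\frac{\beta_1^2}2 .
\]
The function $g=2\phi/(1+\rho)$ has inner products $2\phi_0$ and $Y:=2\phi_1-\beta_1\phi_0$ with them, and $D=2-\langle g,g\rangle$. By Bessel's inequality and \eqref{eq:A3},
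\[
D\le2(1-\phi_0^2)-\frac{Y^2}M\le\frac18\EE[\rho|s|^2]+\phi_1^2-\frac{Y^2}M .
\]
Let $\psi=c-1-\log c$. The function $r\mapsto r-1-\log r$ is convex and nonnegative, and $c$ is a convex combination of the eigenvalues of $C$. Hence $0\le\psi\le\Psi$, and it suffices to show
\begin{align}
\phi_1^2-\frac{Y^2}M\le b:=\frac{\beta_1^2}2+\frac\psi4 . \label{eq:A4}
\end{align}
If $b\ge1$, this follows from \eqref{eq:A3}. If $b=0$, then $M=2$ and $Y=2\phi_1$, so it holds again. Let $0<b<1$. From $\log((1-b)c)\le(1-b)c-1$, we get
\[
\psi\ge bc+\log(1-b)\ge b(c-1)-\frac{b^2}{1-b}.
\]
Consequently,
\[
\frac{\beta_1^2}b+M=4-\frac\psi{2b}+\frac{c-1}2+\frac{\beta_1^2}2\le4+\frac b{2(1-b)}+b\le\frac4{1-b}.
\]
The Cauchy--Schwarz inequality now gives
\[
4\phi_1^2=(\beta_1\phi_0+Y)^2\le\frac4{1-b}\Big(b\phi_0^2+\frac{Y^2}M\Big).
\]
Thus $\phi_1^2-Y^2/M\le b(\phi_0^2+\phi_1^2)\le b$, which is \eqref{eq:A4}. \qed

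\section{Proof of Lemma~\ref{lem:schur}}\label{app:schur}

By translation, assume $z=0$. Put
\[
n(\dd y)=e^{-y^2/2}\mu_0(y)\dd y,\qquad \Lambda(x)=\int e^{xy}n(\dd y),\qquad \omega=n/\Lambda .
\]
Since $p(x)=(2\pi)^{-1/2}e^{-x^2/2}\Lambda(x)$, we have $\lambda_0=\sqrt2\,\omega$. Let $B$ be a bounded interval and $M_j=\int_Bx^j\omega(\dd x)$. Using symmetry and $2\le\Lambda(x)/\Lambda(y)+\Lambda(y)/\Lambda(x)$,
\[
\sum_{j\ge0}\frac{M_j^2}{j!}=\iint_{B^2}e^{xy}\,\omega(\dd x)\omega(\dd y)
\le\iint_{B^2}e^{xy}\frac{\Lambda(y)}{\Lambda(x)}\,\omega(\dd x)\omega(\dd y)\le M_0 .
\]
Keeping three terms of the series gives
\[
\Big(M_0-\frac12\Big)^2+M_1^2+\frac{M_2^2}2\le\frac14 .
\]
Hence $M_0\le1$, and by the Cauchy--Schwarz inequality,
\[
\int_B(2x-c)^2\omega(\dd x)=c^2M_0-4cM_1+4M_2\le\frac{c^2}2+\frac12\sqrt{c^4+16c^2+32}.
\]
Let $B$ increase to $\RR$ and multiply by $\sqrt2$. For the last inequality of the lemma, observe that
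\[
(5.75+1.26\,c^2)^2-(c^4+16c^2+32)=0.5876\,c^4-1.51\,c^2+1.0625>0,
\]
because $1.51^2<2.29$ and $4\cdot0.5876\cdot1.0625>2.49$. Finally, $5.75/\sqrt2<4.07$ and $2.26/\sqrt2<1.6$. \qed

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

Sufficiency is Theorem~\ref{thm:main}. For necessity, write $U(r)=r\,g(-\log r)$ with $g\in C^1(\RR)$, and take $t=1$. The change of variables gives
\begin{align}
\free[\Phi_{1\sharp}\mu_0]-\free[\mu_0]=\int_{\{\mu_0>0\}}\big[g(\log C-\log\mu_0)-g(-\log\mu_0)\big]\mu_0 . \label{eq:C1}
\end{align}
Fix $a_1,a_2\in\RR$ and $0<\varepsilon<1/2$. Let $\nu_n$ be the probability density proportional to $1+\varepsilon\cos x$ on $[0,2\pi n]$. Take the integer $n$ so large that $\nu_n\le\min(e^{-a_1},e^{-a_2})$.

Divide $[0,2\pi n]$ into small cells on which $\cos x$ has constant sign. In each cell, place its $\nu_n$-mass on a subinterval, with density $e^{-a_1}$ if $\cos x<0$ there and $e^{-a_2}$ otherwise. This defines a step-function density $\mu_0$. As the mesh tends to zero, $\mu_0\to\nu_n$ weakly. Hence $C$ converges uniformly on $[0,2\pi n]$ to the Jacobian $C^{(n)}$ of the DAE trained on $\nu_n$.

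For $x\in[0,2\pi n]$, the posterior under $\nu_n$ is within a factor $3$ of $\mathcal N(x,1)$ conditioned on this interval. So $\log C^{(n)}(x)$ is bounded uniformly in $n$ and $x$. As the distance from $x$ to the endpoints grows, $C^{(n)}(x)$ differs by $o(1)$ from
\[
1+\frac{\dd^2}{\dd x^2}\log(1+\varepsilon e^{-1/2}\cos x)=1-\varepsilon e^{-1/2}\cos x+O(\varepsilon^2).
\]
Let the mesh tend to zero and then let $n\to\infty$. The limit of \eqref{eq:C1} is
\[
\frac{\varepsilon e^{-1/2}}\pi\big(g'(a_1)-g'(a_2)\big)+o(\varepsilon)\qquad(\varepsilon\to0).
\]
It must be nonpositive for all $a_1,a_2$, so $g'$ is a constant $c$. Thus $\free=c\,\ent+c'$, and Theorem~\ref{thm:main} forces $c\ge0$. \qed

\section{Proof of Theorem~\ref{thm:curve}}\label{app:curve}

\paragraph{Reduction to periodic data.}
Put $S=2T+1$. Let $u=W_S*u_0$, where $u_0$ is positive, continuous, $2\pi\mathbb Z^m$-periodic and of mean one. We regard $u$ as a probability density on the torus. Define
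\[
p_t=W_t*u,\qquad \ell_t=\log\det(I+t\nabla^2\log p_t),
\]
and let $J_t^{\rm per}$ be the expectation of $\ell_t$ under $u$. For bounded $g$, completing the square gives
\begin{align}
[W_t*(gW_R)](x)=W_{R+t}(x)\,[W_{\theta t}*g](\theta x),\qquad\theta=\frac R{R+t}. \label{eq:D1}
\end{align}
Hence the data distribution $\mu_0\propto uW_R$ has
\[
J_t=m\log\theta+\int\ell_{\theta t}(\theta x)\,\mu_0(x)\dd x .
\]
Under $W_R$, as $R\to\infty$, the difference $x-\theta x$ tends to zero in probability and $x$ modulo $2\pi$ becomes uniform. Since $\ell$ is continuous and periodic, $J_t\to J_t^{\rm per}$ uniformly on $[t_0,t_1]$.

With $\sigma=SR/(R+S)$ and $g(x)=u_0((1+S/R)x)$, identity \eqref{eq:D1} also gives $uW_R=W_\sigma*(gW_{R-\sigma})$. For large $R$ we have $\sigma>2T$, so $\mu_0$ has the required form. It remains to find $u$ with $J_t^{\rm per}$ uniformly close to $f$.

\paragraph{Construction.}
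Choose a $C^1$ probability density $w$, supported in some $[-\tau,\tau]$ and positive on $[t_0,t_1]$, such that $2t\,w'(t)/w(t)=f(t)$ on $[t_0,t_1]$. For a large integer $k$, set
\[
\gamma=k^2/2,\qquad m=\lceil e^{(4\tau+4S+1)k^2}\rceil,\qquad\delta=e^{-k^3},
\]
and define
\begin{align*}
A(x)&=\prod_{i=1}^m\Big(1+\frac{2k^7}{\sqrt m}(\cos kx_i+\cos2kx_i)\Big),\\
P_y(x)&=\prod_{i=1}^m\Big(1+\frac{k^{-3}}{\sqrt m}(4y\cos kx_i-y^4\cos2kx_i)\Big),\\
u&=(1-\delta)A+\delta\int P_{e^{\gamma r}}\,w(r)\dd r .
\end{align*}
Convolution with $W_t$ multiplies $\cos(jkx_i)$ by $e^{-j^2\gamma t}$. So $W_t*P_y=P_{ye^{-\gamma t}}$, and
\begin{align}
p_t=(1-\delta)\,W_t*A+\delta\int P_{e^{\gamma r}}\,w(t+r)\dd r. \label{eq:D2}
\end{align}
These are trigonometric polynomials, so the formula makes sense for negative $t$ too. For $t\ge-S$, every component of \eqref{eq:D2} has the form $Q=\prod_i(1+h(x_i))$ with $\|h\|_{C^2}=o(1)$ uniformly as $k\to\infty$, by the choice of $m$. In particular, $u_0:=p_{-S}$ is positive. From now on, all estimates are uniform in $t\in[t_0,t_1]$.

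Let $\EE^*$ denote the average over the components $Q$ of \eqref{eq:D2}, weighted by their contributions to $p_t(x)$. Then
\[
\nabla\log p_t=\EE^*\nabla\log Q,\qquad
\nabla^2\log p_t=\EE^*\nabla^2\log Q+\cov^*[\nabla\log Q].
\]
The Frobenius norm of a covariance matrix is at most its trace, so
\begin{align}
|\nabla\log p_t|^2+\|\nabla^2\log p_t\|_{\rm F}\le\EE^*\big[|\nabla\log Q|^2+\|\nabla^2\log Q\|_{\rm F}\big]. \label{eq:D3}
\end{align}
The bracket is at most $m$ for every component, and it is $O(1/k)$ for $Q=P_y$ with $y\le2$. Each $\nabla^2\log Q$ is diagonal with entries $o(1)$. Hence the eigenvalues of $I+t\nabla^2\log p_t$ lie in $[1/2,1+t_1m]$, and $|\ell_t|\le e^{O(k^2)}$ everywhere.

\paragraph{Typical points.}
For $j=1,2$, let $\zeta_j=k^{-7}m^{-1/2}\sum_i\cos(jkx_i)$. Both have mean $1$ under $A$. Let $G$ be the set where $|\zeta_j-1|\le1/200$ for both $j$. By Hoeffding's inequality, the complement of $G$ has $u$-probability at most $\delta+4e^{-k^{14}/80000}$. It therefore contributes $o(1)$ to $J_t^{\rm per}$.

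On $G$, we have $\log[W_t*A]\le5k^{14}e^{-\gamma t_0}=o(1)$ and
\[
\log P_y\le k^4(4y\zeta_1-y^4\zeta_2),
\]
with equality up to $O(k^{-6})$ when $y\le2$. For large $k$ this gives
\[
\log P_y\ge2.9\,k^4\quad(0.9\le y\le1.1),\qquad \log P_y\le2.1\,k^4\quad(y\notin[1/2,2]).
\]
The first bound implies $p_t\ge e^{2.8k^4}$ on $G$. By the second, the components other than $P_y$ with $1/2\le y\le2$ have total $\EE^*$-weight at most $e^{-k^4/2}$. So \eqref{eq:D3} is $O(1/k)$ on $G$. Expanding the logarithm of the determinant,
\[
\ell_t=t\triangle\log p_t+o(1)=t\,\frac{\triangle p_t}{p_t}+o(1)=2t\,\frac{\partial_tp_t}{p_t}+o(1)\qquad\text{on }G.
\]
Finally, differentiate \eqref{eq:D2}:
\[
\partial_tp_t=\frac{1-\delta}2\triangle[W_t*A]+\delta\int P_{e^{\gamma r}}\,w'(t+r)\dd r .
\]
On $G$, the first term is $O(m)$, and the part of the integral with $|r|>\gamma^{-1}\log2$ is $O(e^{2.1k^4})$. Both are $o(p_t)$. On the remaining range,
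\[
w'(t+r)=\Big(\frac{f(t)}{2t}+o(1)\Big)w(t+r).
\]
Therefore $\ell_t=f(t)+o(1)$ on $G$, and $J_t^{\rm per}\to f(t)$ uniformly as $k\to\infty$. \qed

\end{document}
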